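# Tensor Factorization via Matrix Factorization: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuleshov, Chaganty and Liang showed that jointly diagonalizing a few random projections of a noisy orthogonal tensor recovers its factors, with a first-order error that involves no eigengap. Their proof combines Cardoso's perturbation theorem with a chain of concentration lemmas. We give a short proof that imports neither ingredient. One matrix identity determines the error of each column of the diagonalizer, and one Gaussian integral bounds it. The resulting theorem has smaller constants and needs fewer projections. Separately, we treat non-orthogonal factors, where the published bound for random projections needs a correction.

## 1 Introduction

Suppose that we observe
$$\hat T=\sum_{i=1}^k\pi_i\,u_i^{\otimes3}+\epsilon R\ \in\mathbb R^{d\times d\times d},\tag{1}$$
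with orthonormal factors $u_i$, nonzero weights $\pi_i$, and symmetric noise $R$ of operator norm at most one. Kuleshov, Chaganty and Liang [1] estimate the factors by projecting $\hat T$ along $L$ Gaussian vectors and diagonalizing the resulting matrices simultaneously.

Their main result is Theorem 1 of [1], which we quote with the constants from their appendix. Put $\ell=\log(2d(k-1)/\delta)$. If $L\ge16\ell^2$, then with probability at least $1-\delta$ every $u_j$ has an estimate $\tilde u_j$ with
$$\|\tilde u_j-u_j\|\le\left(\frac{2\sqrt{2\|\pi\|_1\pi_{\max}}}{\pi_j^2}+\frac{20\sqrt2\,\ell\sqrt{d/L}}{|\pi_j|}\right)\epsilon+o(\epsilon).\tag{2}$$

We prove a slightly stronger bound for the same estimator, for all $k\le d$. The proof rests on two observations.

The *deterministic* observation concerns a single column $x$ of the optimal diagonalizer of matrices $\hat M_l$, with Rayleigh quotients $\theta_l$. Each residual $(\hat M_l-\theta_lI)x$ is $O(\epsilon)$, but $\sum_l(\hat M_l-\theta_lI)^2x$ is $O(\epsilon^2)$. Taking an inner product with $u_i$ gives the error of $x$ in the direction $u_i$.

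The *probabilistic* observation is that this error is the slope of a Gaussian linear regression. Conditioning on the regressor bounds its tail in one step.

Appendix A contains the whole proof. Section 5 and Appendix B deal with non-orthogonal factors and are not needed for it.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. Tensors are trilinear forms, so the assumption on the noise reads $|R(x,y,z)|\le\|x\|\|y\|\|z\|$. An argument $I$ marks a free slot: $R(x,y,I)$ is a vector and $R(I,I,w)$ is a matrix. The largest and smallest of $|\pi_1|,\dots,|\pi_k|$ are $\pi_{\max}$ and $\pi_{\min}$.

Let $U=[u_1\cdots u_k]$. We extend it to a square matrix $\bar U$ by an orthonormal basis $u_{k+1},\dots,u_d$ of the orthogonal complement of its range, and set $\pi_i=0$ for $i>k$. Throughout, $0<\delta<1$, and $R$ is fixed before random projections are drawn. As in [1], remainders refer to $\epsilon\to0$ and may depend on the projections.

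## 2 Background

### 2.1 Guarantees for tensor factorization

The only earlier proof of (2) that we know is the original one. Table 1 compares it with ours. Error bounds are also available for the tensor power method [2], successive rank-one approximation [3] and joint triangularization [4]. These are different estimators, so their analyses do not give (2).

| | Proof in [1] | This paper |
|---|---|---|
| First-order error | cited from [5], with a remark for $k<d$ | proved for all $k\le d$ (Lemma 1) |
| Concentration | cited $\chi^2$ tails, then lemmas on quadratic forms, products and their ratio | one Gaussian integral (Lemma 2) |
| Projections required | $16\ell^2$ | $2\log(kd/\delta)$ |
| Factor in front of $\sqrt{d/L}$ | $20\sqrt2\,\ell$ | $2\sqrt{\log(kd/\delta)}$ |

*Table 1: The two proofs of the main theorem.*

### 2.2 Simultaneous diagonalization

Given symmetric matrices $\hat M_1,\dots,\hat M_L$, consider the objective
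$$F(X)=\sum_{l=1}^L\sum_{a\ne b}\big(X^{-1}\hat M_lX^{-\top}\big)_{ab}^2 .$$
The Jacobi method [6] decreases $F$ over orthogonal $X$ by plane rotations. Cardoso [5] found the first-order perturbation of the orthogonal minimizer. His derivation, revisited by Russo [7], expands the stationarity equations of the whole matrix around the noiseless solution. Afsari [8] obtained the non-orthogonal analogue, and [9] discusses both formulas in low rank. He and Kressner [10] bound the value of $F$ reached by diagonalizing one random combination of the matrices.

Our proof starts from the same stationarity equations as Cardoso's and arrives at his formula. It passes through the matrix $\sum_l(\hat M_l-\theta_lI)^2$, which appears in the quadratic pseudospectrum of Cerjan, Loring and Vides [11] and in the single-vector method of Li, Lu and Yu [12]. The step we have not seen elsewhere is inequality (7) below, which ties this matrix to the minimizer of $F$.

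## 3 The estimator

Given vectors $w_1,\dots,w_L$, the method of [1] forms
$$\hat M_l=\hat T(I,I,w_l)=\sum_{i=1}^d\lambda_{il}u_iu_i^\top+\epsilon R_l,\qquad \lambda_{il}=\pi_i\,w_l^\top u_i,\quad R_l=R(I,I,w_l).$$
In the orthogonal setting, the estimates are the columns of any minimizer of $F$ over orthogonal matrices. Columns are taken up to sign, since $F$ does not see their signs. The method first uses random $w_l$. It may then be repeated with the first-round estimates as *plug-in* projections.

Let $W\in\mathbb R^{L\times d}$ have rows $w_l^\top$, and write $\lambda_i=(\lambda_{il})_{l\le L}=\pi_iWu_i$.

## 4 Perturbation analysis for orthogonal factors

We begin with Cardoso's formula, which we prove from scratch. Only the column under study has to be separated from the others, so the case $k<d$ needs no extra argument.

**Lemma 1 (First-order error).** *Fix $j$ with $\lambda_j\ne\lambda_i$ for all $i\ne j$. Every orthogonal minimizer of $F$ has, up to sign, a column*
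$$\tilde u_j=u_j-\epsilon\sum_{i\ne j}E_{ij}u_i+O(\epsilon^2),\qquad E_{ij}=\frac{\sum_l(\lambda_{il}-\lambda_{jl})\,u_i^\top R_lu_j}{\|\lambda_i-\lambda_j\|^2}.$$
*The implied constant depends only on $d$, $L$, $\pi$, an upper bound on $\|W\|$, and a lower bound on $\min_{i\ne j}\|\lambda_i-\lambda_j\|$.*

As in [1], put $p_{ij}=\pi_iu_i-\pi_ju_j$ and $r_{ij}=R(u_i,u_j,I)$. Then
$$E_{ij}=\frac{\langle Wp_{ij},Wr_{ij}\rangle}{\|Wp_{ij}\|^2},\tag{3}$$
the least-squares slope of $Wr_{ij}$ on $Wp_{ij}$.

**Random projections.** For Gaussian $W$, such a slope has a shifted and scaled Student distribution. This is classical in regression; see [13] for its use in sketching. We need only a tail bound.

**Lemma 2 (Gaussian slopes).** *Let $W$ have $L$ rows and independent standard normal entries. For fixed vectors $p\ne0$ and $r$, and any $s>0$,*
$$\Pr\left[\,\left|\frac{\langle Wp,Wr\rangle}{\|Wp\|^2}-\frac{p^\top r}{\|p\|^2}\right|>s\,\frac{\|r\|}{\|p\|}\right]\le(1+s^2)^{-L/2}.$$

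**Theorem 1 (Random projections).** *Let $w_1,\dots,w_L$ be independent $\mathcal N(0,I)$ vectors, with $L\ge2\log(kd/\delta)$. With probability at least $1-\delta$, every orthogonal minimizer of $F$ has, up to sign, columns $\tilde u_1,\dots,\tilde u_k$ with*
$$\|\tilde u_j-u_j\|\le\left(\frac{2\|\pi\|}{\pi_j^2}+\frac{C(\delta)}{|\pi_j|}\right)\epsilon+O(\epsilon^2),\qquad C(\delta)=2\sqrt{\frac{d\log(kd/\delta)}{L}}.$$

This implies (2). The quantity $\ell$ is defined for $k\ge2$, and then $\ell\ge\max\{1,\log(kd/\delta)\}$. So $L\ge16\ell^2$ implies our hypothesis, and $C(\delta)\le2\ell\sqrt{d/L}$. Finally, $\|\pi\|^2\le\|\pi\|_1\pi_{\max}$.

**Plug-in projections.** The same argument without its probabilistic step gives Theorem 2 of [1], again with $\|\pi\|$ in place of $\sqrt{\|\pi\|_1\pi_{\max}}$.

**Theorem 2 (Plug-in projections).** *Let $L=k$ and $w_l=u_l+O(\epsilon)$. Every orthogonal minimizer of $F$ has, up to sign, columns $\tilde u_1,\dots,\tilde u_k$ with*
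$$\|\tilde u_j-u_j\|\le\frac{2\|\pi\|}{\pi_j^2}\,\epsilon+O(\epsilon^2).$$

## 5 Perturbation analysis for non-orthogonal factors

Now let $u_1,\dots,u_k$ in (1) be linearly independent unit vectors with $|u_i^\top u_j|\le\mu<1$ for $i\neq j$. Let $V=\bar U^{-1}$ have rows $v_i^\top$. Put $r_{ij}=R(v_i,v_j,I)$ and $P_j=I-u_ju_j^\top$.

Since $F(tX)=t^{-4}F(X)$, the minimization needs a normalization, which [1] leaves unspecified. We give $X$ the same form as $\bar U$ and work locally. Call $X$ *admissible* if its first $k$ columns are unit vectors with $\|x_j-u_j\|\le\eta_0$, and its remaining columns are an orthonormal basis of their orthogonal complement. Here $\eta_0>0$ is sufficiently small and independent of $\epsilon$. In this section, $\tilde u_j$ is the $j$th column of any admissible minimizer of $F$.

The next lemma is Afsari's formula [8], written as a regression on two variables.

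**Lemma 3 (First-order error).** *Suppose $\lambda_1,\dots,\lambda_k$ are nonzero and pairwise linearly independent. For $j\le k$ and $i\ne j$, let $G_{ij}$ be the coefficient of $\lambda_j$ in the orthogonal projection of $Wr_{ij}$ onto $\operatorname{span}(\lambda_i,\lambda_j)$. Then*
$$\tilde u_j=u_j+\epsilon P_j\sum_{i\ne j}G_{ij}u_i+O(\epsilon^{3/2}).\tag{4}$$

**Random projections.** Removing one regressor reduces the analysis to Lemma 2.

**Theorem 3 (Non-orthogonal factors, random projections).** *Let the $w_l$ be independent $\mathcal N(0,I)$ vectors, with $L\ge1+2\log(kd/\delta)$. With probability at least $1-\delta$, for all $j\le k$,*
$$\|\tilde u_j-u_j\|\le\frac{\|V\|^2}{|\pi_j|}\left(\frac{4\sqrt k\,\|U\|}{\sqrt{1-\mu^2}}+2\sqrt{\frac{d\log(kd/\delta)}{L-1}}\right)\epsilon+o(\epsilon).$$

Because $\sqrt k/\pi_{\min}\le\sqrt{\|\pi\|_1\pi_{\max}}/\pi_{\min}^2$, this gives the bound in Theorem 3 of [1] with an extra factor $\|U\|$. That factor cannot be dropped. The argument in [1] measures $\sum_iG_{ij}u_i$ by the Euclidean norm of its coefficients, which is not valid for non-orthogonal $u_i$. Appendix B.4 gives an example whose first-order error has order $k\epsilon$, while the published bound has order $\sqrt k\,\epsilon$.

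**Plug-in projections.** Here no correction is needed. Since $\|V\|\ge1$, the following implies the bound in Theorem 4 of [1].

**Theorem 4 (Non-orthogonal factors, plug-in projections).** *If $L=k$ and $w_l=v_l+O(\epsilon)$, then $\|\tilde u_j-u_j\|\le\epsilon\|v_j\|^2/|\pi_j|+o(\epsilon)$ for all $j\le k$.*

## 6 Discussion

The proof shows why no eigengap appears. The error of $\tilde u_j$ in the direction $u_i$ is a regression slope on the projections of $\pi_iu_i-\pi_ju_j$. By orthogonality, this vector has length at least $|\pi_j|$, however close $\pi_i$ is to $\pi_j$. Like the theorems of [1], our results describe minimizers of $F$ at small noise. They make no claim about the convergence of a particular diagonalization algorithm.

## Appendix A: Proofs for orthogonal factors

**Setup.** Fix $j\le k$. For $i\ne j$, let $c_{ij}=p_{ij}^\top r_{ij}/\|p_{ij}\|^2$ be the slope before projection. Orthogonality and the norm bound on $R$ give
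$$\|p_{ij}\|\ge|\pi_j|,\qquad\|r_{ij}\|\le1.\tag{5}$$
Also $|p_{ij}^\top r_{ij}|\le|\pi_i|+|\pi_j|\,|R(u_i,u_j,u_j)|$. As observed in [1], $\sum_iR(u_i,u_j,u_j)^2=\|R(I,u_j,u_j)\|^2\le1$. The triangle inequality therefore gives
$$\Big(\sum_{i\ne j}c_{ij}^2\Big)^{1/2}\le\frac{\|\pi\|+|\pi_j|}{\pi_j^2}\le\frac{2\|\pi\|}{\pi_j^2}.\tag{6}$$

### A.1 The first-order error

*Proof of Lemma 1.* Let $X$ be an orthogonal minimizer, so that $F(X)\le F(\bar U)=O(\epsilon^2)$. After permuting columns and changing a sign, its first column $x$ satisfies $u_j^\top x\ge d^{-1/2}$. Put
$$\theta_l=x^\top\hat M_lx,\qquad z_l=(\hat M_l-\theta_lI)x.$$

*Step 1: the residuals.* Split $X^\top(\hat M_l-\theta_lI)X=D_l+N_l$ into its diagonal and off-diagonal parts. Then $F(X)=\sum_l\|N_l\|_F^2$ and $D_le_1=0$. Hence $z_l=XN_le_1=O(\epsilon)$.

Rotate columns $1$ and $m\neq1$ of $X$ through an angle $t$. For $a\notin\{1,m\}$, this preserves $(N_l)_{a1}^2+(N_l)_{am}^2$. It changes $(N_l)_{m1}$ by $t(D_l)_{mm}+O(t^2)$. Minimality thus forces $\sum_l(D_l)_{mm}(N_l)_{m1}=0$ for every $m$, that is, $\sum_lD_lN_le_1=0$. Consequently
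$$\Big\|\sum_l(\hat M_l-\theta_lI)z_l\Big\|=\Big\|\sum_l(D_l+N_l)N_le_1\Big\|=\Big\|\sum_lN_l^2e_1\Big\|\le F(X)=O(\epsilon^2).\tag{7}$$

*Step 2: locating $x$.* For all $i$ and $l$,
$$u_i^\top z_l=(\lambda_{il}-\theta_l)\,u_i^\top x+\epsilon\,u_i^\top R_lx,\tag{8}$$
and the left side is $O(\epsilon)$. The case $i=j$ gives $\theta_l=\lambda_{jl}+O(\epsilon)$. The case $i\ne j$ then gives $u_i^\top x=O(\epsilon)$, because $\lambda_i\ne\lambda_j$. Since $x$ is a unit vector, $u_j^\top x=1-O(\epsilon^2)$ and $x=u_j+O(\epsilon)$.

*Step 3: reading off the error.* Let $i\ne j$. By Step 2, $u_i^\top(\hat M_l-\theta_lI)=(\lambda_{il}-\lambda_{jl})u_i^\top+O(\epsilon)$. As $z_l=O(\epsilon)$, the $u_i$-component of the vector in (7) gives
$$\sum_l(\lambda_{il}-\lambda_{jl})\,u_i^\top z_l=O(\epsilon^2).$$
Step 2 also turns (8) into $u_i^\top z_l=(\lambda_{il}-\lambda_{jl})\,u_i^\top x+\epsilon\,u_i^\top R_lu_j+O(\epsilon^2)$. Substituting, we get $u_i^\top x=-\epsilon E_{ij}+O(\epsilon^2)$. Take $\tilde u_j=x$. ∎

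In particular,
$$\|\tilde u_j-u_j\|=\epsilon\Big(\sum_{i\ne j}E_{ij}^2\Big)^{1/2}+O(\epsilon^2).\tag{9}$$

### A.2 Plug-in projections

*Proof of Theorem 2.* Here $W=U^\top+O(\epsilon)$ and $p_{ij}$ lies in the range of $U$, so $W^\top Wp_{ij}=p_{ij}+O(\epsilon)$. Thus $\|\lambda_i-\lambda_j\|=\|Wp_{ij}\|$ stays bounded away from zero, and Lemma 1 applies with a uniform constant. By (3), $E_{ij}=c_{ij}+O(\epsilon)$. Now combine (6) and (9). ∎

### A.3 Random projections

*Proof of Lemma 2.* Write $r=cp+r'$ with $c=p^\top r/\|p\|^2$ and $r'\perp p$. The difference to be bounded is $\langle Wp,Wr'\rangle/\|Wp\|^2$. The Gaussian vectors $Wp$ and $Wr'$ are independent. Conditioning on $g=Wp/\|p\|\sim\mathcal N(0,I_L)$ shows that the difference is distributed as
$$\frac{\|r'\|}{\|p\|}\cdot\frac{Z}{\|g\|},$$
where $Z$ is standard normal and independent of $g$. Since $\|r'\|\le\|r\|$ and $\Pr[|Z|>t]\le e^{-t^2/2}$, the probability in question is at most
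$$\Pr\big[|Z|>s\|g\|\big]\le\mathbb E\,e^{-s^2\|g\|^2/2}=(1+s^2)^{-L/2}.\qquad∎$$

*Proof of Theorem 1.* Almost surely $\lambda_i-\lambda_j=Wp_{ij}\ne0$ for all $j\le k$ and $i\ne j$, so (9) holds. Take $s^2=4\log(kd/\delta)/L$. Then $s^2\le2$, so $1+s^2\ge e^{s^2/2}$ and $(1+s^2)^{-L/2}\le\delta/(kd)$.

By (3), (5), Lemma 2 and a union bound, with probability at least $1-\delta$ we have $|E_{ij}-c_{ij}|\le s/|\pi_j|$ for all these pairs. On this event, (6) gives
$$\Big(\sum_{i\ne j}E_{ij}^2\Big)^{1/2}\le\frac{2\|\pi\|}{\pi_j^2}+\frac{s\sqrt d}{|\pi_j|}.$$
Since $s\sqrt d=C(\delta)$, the theorem follows from (9). ∎

This completes the proof of the main theorem.

**Remark (removing $d$ from the logarithm).** The introduction of [1] announces $O(\log k)$ projections, although the hypothesis of (2) involves $d$. Lemma 2 gives the announced count as well. Let $\xi_{ij}=|\pi_j||E_{ij}-c_{ij}|$, with $\xi_{jj}=0$. Then $\Pr[(1+\xi_{ij}^2)^{L/4}>t]\le t^{-2}$ for $t\ge1$, so $\mathbb E(1+\xi_{ij}^2)^{L/4}\le2$. For $L\ge4$, the inequalities of Jensen and Markov give
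$$\Pr\Big[\sum_i\xi_{ij}^2>s^2d\Big]\le2(1+s^2)^{-L/4}.$$
Take $s^2=8\log(3k/\delta)/L$ and a union bound over $j$. The conclusion of Theorem 1 then holds for $L\ge4\log(3k/\delta)$, with $C(\delta)=\sqrt{8d\log(3k/\delta)/L}$.

## Appendix B: Proofs for non-orthogonal factors

**Setup.** We have $\|r_{ij}\|\le\|v_i\|\|v_j\|$, and $\|U\|,\|V\|\ge1$. For $i>k$ we have $v_i=u_i$ and $\lambda_i=0$, so $G_{ij}$ is a fixed linear function of $u_i$. Hence the sum in (4) does not depend on the choice of $u_{k+1},\dots,u_d$. The constants below, including $\eta_0$, are uniform in that choice and locally uniform in $W$. Set $G_{ij}=0$ for $j>k$.

### B.1 The first-order error

*Proof of Lemma 3.* Let $X$ be admissible and $\eta=\max_{j\le k}\|x_j-u_j\|$. Choose $u_{k+1},\dots,u_d$ by projecting the last columns of $X$ off the range of $U$ and orthonormalizing. Then $X=\bar U(I+A)$ with $A=O(\eta)$, and $X^{-1}=(I-A)V+O(\eta^2)$. For $i\ne j$ it follows that
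$$\big((X^{-1}\hat M_lX^{-\top})_{ij}\big)_{l\le L}=\epsilon Wr_{ij}-A_{ij}\lambda_j-A_{ji}\lambda_i+O(\eta^2+\epsilon\eta).\tag{10}$$
For $j\le k$, both $x_j$ and $u_j$ are unit vectors, so
$$x_j-u_j=P_j\sum_{i\ne j}A_{ij}u_i+O(\eta^2).\tag{11}$$

Now let $X$ be a minimizer. Then $F(X)\le F(\bar U)=O(\epsilon^2)$. By (10) and pairwise independence, $A_{ij}=O(\epsilon+\eta^2)$ for $j\le k$, $i\ne j$. By (11), $\eta=O(\epsilon+\eta^2)$, so $\eta=O(\epsilon)$ if $\eta_0$ is small enough. Therefore
$$F(X)=Q(A)+O(\epsilon^3),\qquad Q(A)=\sum_{i\ne j}\|\epsilon Wr_{ij}-A_{ij}\lambda_j-A_{ji}\lambda_i\|^2.$$

Build an admissible competitor $X'$ by normalizing the vectors $u_j+\epsilon\sum_{i\neq j}G_{ij}u_i$, $j\le k$, and completing them within $O(\epsilon)$ of the same $\bar U$. The same expansion gives $F(X')=Q(\epsilon G)+O(\epsilon^3)$. By Pythagoras and $F(X)\le F(X')$,
$$\sum_{i\ne j}\big\|(A_{ij}-\epsilon G_{ij})\lambda_j+(A_{ji}-\epsilon G_{ji})\lambda_i\big\|^2=Q(A)-Q(\epsilon G)=O(\epsilon^3).$$
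Hence $A_{ij}=\epsilon G_{ij}+O(\epsilon^{3/2})$ for $j\le k$, $i\ne j$. Insert this in (11). ∎

### B.2 Plug-in projections

*Proof of Theorem 4.* For $j\le k$ we have $\lambda_j=\pi_je_j+O(\epsilon)$, so $G_{ij}=R(v_i,v_j,v_j)/\pi_j+O(\epsilon)$. Since $\sum_iu_iv_i^\top=I$ and $P_ju_j=0$, formula (4) becomes
$$\tilde u_j-u_j=\frac{\epsilon}{\pi_j}P_jR(I,v_j,v_j)+o(\epsilon).$$
Finally, $\|R(I,v_j,v_j)\|\le\|v_j\|^2$. ∎

### B.3 Random projections

*Proof of Theorem 3.* As $L\ge2$, Lemma 3 applies almost surely. Take $s^2=4\log(kd/\delta)/(L-1)\le2$. Each application of Lemma 2 below then fails with probability at most $\delta/(kd)$.

First let $i\le k$, $i\neq j$. We eliminate one regressor, as in the Frisch–Waugh theorem. Condition on $Wu_i$, and let the $L-1$ rows of $H$ be an orthonormal basis of $(Wu_i)^\perp$. The matrix $W'=HW$ annihilates $u_i$ and is standard Gaussian on $u_i^\perp$. Let $q$ and $r$ be the projections of $u_j$ and $r_{ij}$ onto $u_i^\perp$. Then $\pi_jG_{ij}=\langle W'q,W'r\rangle/\|W'q\|^2$, and Lemma 2 gives
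$$|\pi_jG_{ij}|\le(1+s)\frac{\|r\|}{\|q\|}\le\frac{3\|V\|^2}{\sqrt{1-\mu^2}}.$$
These indices contribute a vector of norm at most $3\sqrt k\,\|U\|\|V\|^2/\sqrt{1-\mu^2}$ to $\pi_j\sum_{i\neq j}G_{ij}u_i$.

For $i>k$, Lemma 2 applies directly and gives $|\pi_jG_{ij}-R(u_i,v_j,u_j)|\le s\|V\|$. These $u_i$ are orthonormal, so their contribution has norm at most $(1+s\sqrt d)\|V\|$. Add the two bounds, and use $\|U\|,\|V\|\ge1$ and (4). ∎

### B.4 Necessity of the factor $\|U\|$

Let $k=d\ge2$, $\pi_i=1$, and $u_i^\top u_j=1/2$ for $i\ne j$. With $J$ the all-ones matrix, $U^\top U=(I+J)/2$ and $VV^\top=2I-2J/(k+1)$. Thus $\|U\|^2=(k+1)/2$ and $\|V\|^2=2$. Take
$$R(x,y,z)=\tfrac13\big[(u_1^\top x)(y^\top z)+(u_1^\top y)(x^\top z)+(u_1^\top z)(x^\top y)\big],$$
which is symmetric and has norm one.

For $i\ge2$ we get $r_{i1}=\frac13\big(v_i-\frac{2}{k+1}u_1\big)$. The projection of $v_i$ onto $\operatorname{span}(u_1,u_i)$ is $\frac43u_i-\frac23u_1$. As $L\to\infty$, we have $W^\top W/L\to I$ almost surely, and hence
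$$G_{i1}\to-\frac29-\frac{2}{3(k+1)}.$$
Moreover,
$$\Big\|P_1\sum_{i\ge2}u_i\Big\|^2=\frac{k(k-1)}2-\frac{(k-1)^2}4=\frac{k^2-1}4.$$
By (4), with probability tending to one as $L\to\infty$,
$$\lim_{\epsilon\to0}\frac{\|\tilde u_1-u_1\|}{\epsilon}\ge\frac{\sqrt{k^2-1}}9 .$$
The first-order error is orthogonal to $u_1$, so rescaling $\tilde u_1$ cannot reduce it. For large $L$, Theorem 3 of [1] would bound this limit by $O(\sqrt k)$, which fails for large $k$. Our Theorem 3 gives $O(k)$, the correct order.
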